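# The Cost of Surplus States in Inferring DFA without Negative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Deterministic Finite Automaton (DFA) can be inferred from positive examples by fixing a bound $n$ on the number of states and choosing a smallest language that contains the examples. We fix a prefix-closed target and ask how many examples, and how long, are needed to make it the only solution as $n$ grows.

For every strongly connected target we prove asymptotically matching lower and upper bounds. The necessary length is $\sigma n+o(n)$ and the necessary number is $2^{gn+o(n)}$, where the rational number $\sigma$ and the real number $g$ can be computed from the target. Two constructions, over alphabets that grow with the target, show the limits of the result on length. The error term can be at least of order $n/\log\log\cdots\log n$, with any fixed number of logarithms. Without strong connectivity, it is undecidable whether the length has a given slope.

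**Keywords:** Grammatical Inference, Characteristic Positive Examples, Lower Bounds, Conformance Testing, Rational Index, Undecidability.

## 1. Introduction

Regular languages cannot be identified in the limit from positive examples (Gold, 1967). Avellaneda and Petrenko (2019) restore identifiability by bounding the number of states. Their learner returns a *simplest $n$-conjecture*, a DFA whose language is minimal under inclusion among the DFAs with at most $n$ states that accept the examples. They show that every target with $m$ states has *characteristic positive examples*, for which it is the only simplest $m$-conjecture. Roy et al. (2023) and Bordais and Neider (2025) study how to compute such conjectures.

A learner who does not know $m$ has to choose a generous bound $n$. Each surplus state creates new competitors, which the examples must refute. We determine the resulting cost.

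The analogous question for equivalence testing of completely specified machines has a classical answer. Up to polynomial factors, each surplus state multiplies the number of tests by the size of the alphabet (Vasilevskii, 1973; Chow, 1978). Positive examples certify only an inclusion. For conformance relations of this kind, state counting gives sufficient test suites, with tests of length up to $mn$ (Petrenko et al., 1996; Petrenko and Yevtushenko, 2000).

The closest lower bounds we know concern specially chosen automata. Ang and Shallit (2009) construct pairs of DFAs whose shortest common string has length $mn-1$. Mansouri et al. (2026) give finite families of regular languages that need exponentially many teaching examples. The length we study is also a deterministic variant of the rational index of Boasson et al. (1981), which is at most linear for regular languages. To our knowledge, the optimal rates for an arbitrary given target have not been determined before.

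We determine them for every strongly connected prefix-closed target. Our upper bounds use only a local property of a shortest counterexample. The main step is to show that this property is the only obstruction: every structure that has it can be turned into actual competitors at an arbitrarily small loss. The tool is a theorem of Jakobsen (2015) on random increasing sequences, which Jakobsen et al. (2016) used to schedule the moves of games.

The competitors obtained in this way are enormous, and the construction needs strong connectivity. For the length of the examples, we show that neither feature can be avoided. Approaching the limiting slope can require a tower of exponentials of any fixed height, and for general targets the slope encodes the domino problem.

Section 2 fixes the notation. Section 3 defines the two rates and proves the upper bounds, and Section 4 proves the lower bounds. Sections 5 and 6 treat slow convergence and undecidability. Section 7 lists open questions.

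## 2. Definitions

As in Avellaneda and Petrenko (2019), a DFA has a partial transition function and all its states are accepting. The *target* $\mathcal A$ has state set $Q$, with $|Q|=m$, and alphabet $\Sigma$, with $|\Sigma|=k$. We assume that it accepts a nonempty string. We write $q\cdot w$ for the state reached from $q$ by $w$, and call $w$ *readable* from $q$ if that state exists. The target is *strongly connected* if every state is reachable from every other. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Definition 1** *A* witness *against a DFA $\mathcal B$ is a string in $L(\mathcal A)\setminus L(\mathcal B)$. A set $S_+\subseteq L(\mathcal A)$ is* $n$-characteristic *if it contains a witness against every DFA with at most $n$ states that has one.*

For $n\ge m$, this holds exactly when $L(\mathcal A)$ is the language of the only simplest $n$-conjecture for $S_+$. Indeed, every DFA with at most $n$ states that accepts $S_+$ contains the language of a simplest one.

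**Definition 2** *Let $c_{\mathcal A}(n)$ be the least cardinality of an $n$-characteristic set. Let $\ell_{\mathcal A}(n)$ be the least $\ell$ such that some $n$-characteristic set has only strings of length at most $\ell$.*

Both functions are nondecreasing and depend only on $L(\mathcal A)$. Equivalently, $\ell_{\mathcal A}(n)$ is the largest length of a shortest witness against a DFA with at most $n$ states.

The *product* $\mathcal A\times\mathcal B$ has vertices $(p,b)$ and edges $(p,b)\xrightarrow{a}(p\cdot a,b\cdot a)$. An *exit* is a vertex at which some symbol is readable in $\mathcal A$ but not in $\mathcal B$. A shortest witness follows a shortest path from the initial vertex to an exit, and then reads one more symbol. Its length is the number of vertices on that path, so $\ell_{\mathcal A}(n)\le mn$.

To *close* a partially described DFA at an undefined pair $(b,a)$ means to add a state $\top$ with a loop for every symbol, and to send every undefined transition except $(b,a)$ to $\top$. The run of a witness must then reach $b$ using only the transitions originally described.

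## 3. Packings and Upper Bounds

### 3.1. Packings

A packing records how several pieces of a shortest path can share the states of a competitor.

**Definition 3** *A* packing *consists of a finite nonempty set $V$ of* cells *with a partial deterministic transition function over $\Sigma$, a linear order $<_b$ on $Q$ for each cell $b$, and a set $E$ of* marked *edges of $\mathcal A\times V$. At most one marked edge enters and at most one leaves each vertex. Moreover:*

- **(P1)** *If $(p,b)\xrightarrow{a}(p',b')$ is marked, $q<_b p$, and $q\cdot a$ exists, then $q\cdot a<_{b'}p'$.*
- **(P2)** *If $(p,b)$ lies on a marked edge, then some string is readable from $p$ and from no $q<_b p$.*

The marked edges form vertex-disjoint paths and cycles. A packing is *cyclic* if they form only cycles. It is a *$T$-packing* if they form only paths with exactly $T$ edges, called *blocks*. For a $T$-packing, let $\nu$ be the number of distinct strings obtained by concatenating the labels of all its blocks in some order. Put

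$$\sigma=\sup_{\text{cyclic packings}}\frac{|E|}{|V|},\qquad g_T=\sup_{T\text{-packings}}\frac{\log\nu}{|V|}.$$

A $T$-packing has at most $m|V|/(T+1)$ blocks, so $g_T\le m\log k$.

### 3.2. Computing the rates

**Lemma 4** *The supremum $\sigma$ is attained, rational, and computable from $\mathcal A$. The number $g_T$ is computable to any precision from $\mathcal A$ and $T$. There is a constant $C_0$ such that $|E|\le\sigma|V|+C_0$ in every packing whose marked edges form a single path.*

**Proof** Delete the transitions that carry no marked edge. Name each marked edge by its transition in $\mathcal A$. The *type* of a transition $b\xrightarrow{a}b'$ consists of $a$, the orders $<_b$ and $<_{b'}$, and the names of the marked edges it carries. The type of a cell consists of its order and the types of its incoming and outgoing transitions. Distinct transitions entering a cell have distinct types, and so do distinct transitions leaving it. Hence there are finitely many cell types.

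Determinism, the degree conditions, (P1), (P2), and agreement of the recorded orders can all be checked on a cell type. Call the types that pass these checks *admissible*. A nonempty multiset of admissible types comes from a packing if and only if every transition type occurs equally often as incoming and as outgoing. For sufficiency, match these occurrences arbitrarily.

The frequency vectors of cell types are therefore exactly the rational points of a computable rational polytope. Let $e$ be the number of marked edges per cell, and $e'$ the number of endpoints of marked paths per cell. Both are linear functions on this polytope, and $\sigma$ is the maximum of $e$ on the nonempty face $e'=0$. For a large enough constant $C_0$, the inequality $e\le\sigma+C_0e'/2$ holds at every vertex of the polytope, and hence throughout it. This proves the first and last claims.

For $T$-packings, name a marked edge by the path of $\mathcal A$ that its block follows, together with its position in the block. That the names fit together into complete blocks is again a condition on cell types, so we get another computable polytope. Let $f_u$ be the number of blocks labelled $u$ per cell, and let $f=\sum_u f_u$. Since $\nu$ is a multinomial coefficient,

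$$\frac{\log\nu}{|V|}\le\sum_u f_u\log\frac f{f_u}.$$

By Stirling's formula, disjoint unions of many copies of a packing approach equality. Thus $g_T$ is the maximum of this explicit continuous function on the polytope, and can be approximated to any precision. ■

### 3.3. Upper bounds

**Lemma 5** *For every target and every $T\ge1$,*

$$\ell_{\mathcal A}(n)\le\sigma n+O(1),\qquad \limsup_{n\to\infty}\frac{\log c_{\mathcal A}(n)}n\le g_T+\frac{m\log k}{T+1}.$$

**Proof** Order strings first by length and then lexicographically. Let $\mathcal B$ have at most $n$ states, and let $wa_*$ be the least witness against it, where $a_*\in\Sigma$. For a reachable vertex of the product, let $d(p,b)$ be the least string reaching it. Every prefix of $w$ is the least string reaching its endpoint, since otherwise we could replace it and get a smaller witness. In particular, the path of $w$ is simple.

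Take the states of $\mathcal B$ as cells and mark this path. At a cell $b$, order $Q$ by $d(\cdot,b)$, with unreachable vertices last. In the situation of (P1),

$$d(q\cdot a,b')\le d(q,b)a<d(p,b)a=d(p',b').$$

For (P2), let $v$ be the part of the witness that follows $(p,b)$. If $v$ were readable from some $q<_b p$, then $d(q,b)v$ would be a smaller witness. So we have a packing, and Lemma 4 bounds $|w|$.

Now write $wa_*=u_1a_1\cdots u_ra_rv$ with $|u_i|=T$, $a_i\in\Sigma$ and $1\le|v|\le T+1$. Then $r\le mn/(T+1)$. Marking only the paths of the $u_i$ gives a $T$-packing with at most $n$ cells.

As $\mathcal B$ varies, there are at most $(mn+1)^{k^T}$ possibilities for the multiset of the $u_i$. Each multiset that occurs has at most $2^{g_Tn}$ arrangements. There are at most $k^{mn/(T+1)}$ choices for the $a_i$ and boundedly many for $v$. The least witnesses form an $n$-characteristic set, which gives the second bound. ■

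## 4. Matching Lower Bounds

**Theorem 6** *Let $\mathcal A$ be minimal and strongly connected. Then $g=\lim_T g_T$ exists and is computable from $\mathcal A$ to any precision, and*

$$\ell_{\mathcal A}(n)=\sigma n+o(n),\qquad c_{\mathcal A}(n)=2^{gn+o(n)}.$$

Minimization preserves strong connectivity, so this determines both rates for every strongly connected target.

**Example 1** *Let $Q=[m]$, with a separate symbol for each transition $p\to q$, where $p,q\in Q$. Then (P1) and (P2) always hold, and $\sigma=m$. Take all $m^{T+1}$ paths of length $T$, and distribute the occurrences of states on them into cells, one occurrence of each state per cell. Disjoint copies of this packing show that $g_T=m\log m$, the largest value allowed by the number of blocks and labels. So $c_{\mathcal A}(n)=m^{mn+o(n)}$, although the alphabet has only $m^2$ symbols.*

**Example 2** *Let $Q=\Sigma=[m]$ with $m\ge2$, and let $p\cdot q=q$ for all $p\ne q$. By (P1), only the first two states in a cell's order can have an outgoing marked edge. A single cell carrying the cycle $1\to2\to1$ attains this bound. So $\ell_{\mathcal A}(n)=2n+o(n)$ for every $m$, far below $mn$ when $m$ is large.*

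To prove the theorem, fix $T\ge2$ and a $T$-packing with $N$ cells and $r\ge1$ blocks. We want to join its blocks into one path that has no shortcut. The difficulty is that the orders at different cells may impose cyclic requirements on which block comes first. Section 4.1 removes these conflicts, Section 4.2 builds the competitors, and Section 4.3 shows that one example refutes few of them.

### 4.1. Assigning levels

We use the following result of Jakobsen (2015), also stated as Theorem 10 in the arXiv version of Jakobsen et al. (2016).

**Theorem 7 (Jakobsen)** *For all $s\ge1$ and $\varepsilon>0$, there are an integer $R$ and a random sequence $Y_1<\dots<Y_s$ in $[R]$ such that any two subsequences of equal length have distributions within total variation distance $\varepsilon$.*

**Lemma 8** *There are integers $R$ and $M_0$ with the following property. For every multiple $M$ of $M_0$, there are a partial deterministic transition function on the cells $V\times[M]$, and a* level *in $[R]$ for each vertex of its product with $\mathcal A$, such that:*

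1. *at each cell $(b,j)$, the levels strictly increase along $<_b$;*
2. *no edge raises the level, and at most one edge leaving each vertex preserves it;*
3. *there are $G=\lceil(1-1/T)M\rceil$* rounds, *each consisting of one copy of every block, such that all vertices of a round have the same level and all $rG$ copies are vertex-disjoint.*

Here a copy of a block is a path that projects onto it.

**Proof** Let $\varepsilon=1/(rT(2T+1))$. Apply Theorem 7 with $s=2m$ and error $\varepsilon/2$, and approximate the probabilities by rationals with denominator $M_0$. We obtain a list $y^1,\dots,y^M$ of increasing sequences such that a uniformly chosen entry satisfies the theorem with error $\varepsilon$. If $q$ is the $i$-th state in $<_b$, give $(q,(b,j))$ the level $y^j_i$.

Consider a transition $b\xrightarrow{a}b'$. Let its marked edges lead from $p_1<_b\dots<_b p_t$ to $p'_1,\dots,p'_t$. By (P1), $p'_1<_{b'}\dots<_{b'}p'_t$. These states divide each of the two orders into $t+1$ gaps. Merge the orders by identifying $p_i$ with $p'_i$ and, in each gap, putting the states of $b'$ before those of $b$. This gives increasing maps $\varphi:(Q,<_b)\to[2m]$ and $\varphi':(Q,<_{b'})\to[2m]$ with

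$$\varphi'(p_i\cdot a)=\varphi(p_i),\qquad \varphi'(q\cdot a)<\varphi(q)\ \text{ for every other }q\text{ that reads }a. \tag{1}$$

The inequality is clear if $q$ lies in the last gap. If $q$ lies in the gap just below $p_i$, it follows from $q\cdot a<_{b'}p'_i$.

Two lists of length $M$ whose empirical distributions are within $\varepsilon$ can be matched with at most $\varepsilon M$ disagreements. So there is a permutation $\alpha$ of $[M]$ such that, for all but $\varepsilon M$ indices $j$, the first $m$ entries of $y^{\alpha(j)}$ are the entries of $y^j$ at the positions $\varphi(Q)$. Choose $\alpha'$ in the same way for $\varphi'$. For every $j$ at which both equalities hold, add the transition

$$(b,\alpha(j))\xrightarrow{a}(b',\alpha'(j)).$$

Do this for every transition of the packing. By (1), copies of marked edges preserve the level and all other edges lower it. This gives the first two claims.

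If no index $j$ had been omitted, each block would have $M$ disjoint copies. The omissions destroy at most $2T\varepsilon M$ of them. The levels of the $M$ starting vertices are distributed within $\varepsilon$ of the numbers $y^j_1$. We can therefore assign distinct intact copies of the block to all but $(2T+1)\varepsilon M$ indices $j$, so that the copy assigned to $j$ has level $y^j_1$. At least $(1-1/T)M$ indices receive a copy of every block, and each of them gives a round. ■

### 4.2. Joining the blocks

Call a string *synchronizing* if it is readable from some state and takes all states that read it to the same state. A minimal DFA has such a string, by a standard argument (Lind and Marcus, 1995, Section 3.3). Choose $u$ so that $Q\cdot u$ is nonempty and as small as possible. If $Q\cdot u$ contained two states, a string readable from only one of them would make it smaller.

Suppose that some string is readable from $p$ and from no state of a set $X$. By strong connectivity, we can extend it to a synchronizing string that is still readable from $p$. Extending further, we can give these strings a common length $K\ge1$, computable from $\mathcal A$. Call the result the *key* of $(X,p)$.

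By (P2), every vertex $(p,(b,j))$ of a round has a key, namely that of $(\{q:q<_b p\},p)$. Different vertices in the same cell have different keys, because the lower state reads its own key but not that of the higher one.

Fix an ordering of the rounds by nondecreasing level. Within each round, order the blocks arbitrarily. Concatenating all their labels gives a string $x$ of length $\Lambda=rTG$, and there are $\nu^G$ possible strings $x$. For each of them, choose one ordering that produces it, and build a DFA $\mathcal B_x$ as follows.

Call a cell *cut* if one of the $rG$ paths ends in it. Remove all transitions leaving the cut cells. At each cut cell, attach a prefix tree of new states for the keys of the path vertices in that cell. Each such vertex owns one leaf. From that leaf, attach a chain of new states. The key and the chain together form the vertex's *connector*.

- If the vertex $(p,\beta)$ was followed on its path by an edge $(p,\beta)\xrightarrow{a}(p',\beta')$, the chain ends in $\beta'$ and spells $va$. Here $|v|<m$, and $v$ brings $\mathcal A$ back to $p$ after the key.
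- If the vertex ends a path and the next path has the same level, the chain has length between $1$ and $m$ and leads to the first vertex of the next path.
- If the next path has a higher level, the chain also leads to its first vertex, but has length between $\lceil\sqrt M\rceil$ and $\lceil\sqrt M\rceil+m$. Such a connector is a *gate*.

After the last path, add a gate to a new state $f$, and give the vertex it reaches the level $R+1$. Add a new initial state, with a chain of length at most $m$ that leads to the first vertex of the first path. All these chains exist by strong connectivity. Finally, close the DFA at $(f,a_*)$, where $a_*$ is a symbol that $\mathcal A$ can read after the last gate.

There are at most $mrM$ connectors. At most $R$ of them are gates, and the others have length at most $K+m$. Put

$$C=m^2(K+m),\qquad I=m(K+m)rM\le\frac{CNM}{T+1}.$$

Then $\mathcal B_x$ has at most $NM+I+O(\sqrt M)$ states. For large $M$, this is at most

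$$n_M=\lfloor(1+C/T)NM\rfloor.$$

Here and below, asymptotic notation in $M$ treats $T$ and the packing as fixed.

Let $\rho_1<\dots<\rho_t$ be the levels of the rounds. *Route $i$* is the path formed by the chosen blocks of level $\rho_i$, with their connectors other than gates. Gate $i$ follows it.

A *move* is either an edge between cells or a complete traversal of a connector. A connector cannot be traversed from a state below its owner. If it is traversed from a state above its owner, it ends in the same vertex as it does from the owner, because keys are synchronizing. By Lemma 8, every move is therefore of one of three kinds:

- a *regular* move, which is not a gate and preserves the level; each vertex has at most one;
- a *fall*, which is not a gate and strictly lowers the level;
- a traversal of some gate $i$, starting at the end of route $i$ or at a level above $\rho_i$.

**Lemma 9** *There is a witness against $\mathcal B_x$, and the run of every witness contains every route as a subpath.*

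**Proof** Following the routes and gates in order, and then reading $a_*$, gives a witness.

Take any witness and any $i$. Consider the first move of its run to a level above $\rho_i$. It traverses a gate $j\ge i$ from a level at most $\rho_i$. So $j=i$, and the move starts at the end of route $i$.

Consider the last earlier move that is not regular. It ends at level $\rho_i$. It is not a fall, since the run has not yet been above $\rho_i$. So it traverses gate $i-1$ and ends at the start of route $i$. If there is no such move, then $i=1$ and the run again starts its moves at the start of route $i$. From there it makes only regular moves, which follow the route. ■

### 4.3. Counting the examples

A long example may fall back and try again, and so refute several competitors. The gates make such attempts slow enough to be counted.

**Lemma 10** *Every string is a witness against at most $2^{o(M)}(e(T+1))^I$ of the DFAs $\mathcal B_x$, whatever its length.*

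**Proof** Put $L=\Lambda+I=O(M)$. Consider a path of length at most $L$ in $\mathcal A\times\mathcal B_x$ that avoids $\top$. It meets $O(\sqrt M)$ gates, and any stretch without a gate contains at most $R$ falls. So only $O(\sqrt M)$ of its moves are not regular. The path is determined by its first vertex, its length, the positions and choices of these moves, and the incomplete connectors at its ends. Hence there are at most $F=2^{O(\sqrt M\log M)}$ such paths, with $F$ independent of $x$.

Given a string $w$, list its distinct factors of length at most $L$ in the order in which their first occurrences end, breaking ties by length. Suppose $w$ is a witness against $\mathcal B_x$, and let $W_i$ be the label of route $i$. By Lemma 9, $W_i$ occurs in the prefix of $w$ that leads to $f$. Every factor listed before $W_i$ also occurs in that prefix, and so labels a path avoiding $\top$. Thus $W_i$ is among the first $F$ entries of a list that depends only on $w$.

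This leaves at most $F^R=2^{o(M)}$ possibilities for $W_1\cdots W_t$. That string has length at most $\Lambda+I$ and contains $x$ as a subsequence. Since $\Lambda\le TI$, the number of its subsequences of length $\Lambda$ is at most

$$\binom{\Lambda+I}{I}\le(e(T+1))^I. \qquad ■$$

**Proof of Theorem 6** Take a cyclic packing that attains $\sigma$, and make copies $0,\dots,T$ of its cells. Let transitions and marked edges lead from copy $i$ to copy $i+1$. This gives a $T$-packing with $rT/N=\sigma T/(T+1)$. The routes are disjoint, so Lemma 9 gives $\ell_{\mathcal A}(n_M)\ge rTG$. Since $\ell_{\mathcal A}$ is nondecreasing and consecutive values of $n_M$ have ratio tending to $1$,

$$\liminf_{n\to\infty}\frac{\ell_{\mathcal A}(n)}n\ge\sigma\cdot\frac T{T+1}\cdot\frac{1-1/T}{1+C/T}.$$

The constant $C$ depends only on $\mathcal A$. Letting $T\to\infty$ and using Lemma 5 proves the claim on length.

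Now take any $T$-packing with at least one block. An $n_M$-characteristic set must refute all $\nu^G$ DFAs $\mathcal B_x$. By Lemma 10,

$$\log c_{\mathcal A}(n_M)\ge(1-1/T)M\log\nu-\frac{CNM}T\log(e(T+1))-o(M).$$

Divide by $n_M$, let $M\to\infty$, and take the supremum over $T$-packings. Since $g_T\le m\log k$, we get

$$\liminf_{n\to\infty}\frac{\log c_{\mathcal A}(n)}n\ge g_T-\frac{(C+1)m\log k+C\log(e(T+1))}T.$$

Together with Lemma 5, this shows that $(\log c_{\mathcal A}(n))/n$ has a limit, and that $g_T$ tends to this limit with a computable error bound. ■

## 5. Slow Convergence

The range $R$ in Theorem 7 is a tower of exponentials, so the competitors of Section 4 are very large. We now show that no construction avoids this. Write $\log^{(j)}$ for the $j$-fold iterated logarithm.

**Theorem 11** *For every $j\ge1$ there is a minimal strongly connected target $\mathcal A$, with $m=O(j^2)$ states and $O(j^2)$ symbols, such that*

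$$\ell_{\mathcal A}(n)=mn-o(n)\qquad\text{and}\qquad \ell_{\mathcal A}(n)\le mn-\Omega\!\left(\frac n{\log^{(j)}n}\right).$$

We first need a lemma on increasing sequences. It is a variant of the tower lower bounds of Jakobsen (2015) and Jakobsen et al. (2016). The latter also compares disjoint sets of positions, as our target will. The function $D$ below is that of the stepping-up argument (Erdős et al., 1965).

For $x,y\in\mathbb N$, let $D(x,y)$ be the least $i\ge0$ with $\lfloor x/2^i\rfloor\ge\lfloor y/2^i\rfloor$. It is nonincreasing in $x$ and nondecreasing in $y$, and it is zero when $x\ge y$. For $x<y$ it is the position of the highest differing binary digit. Hence, for $x<y<z$,

$$D(x,z)=\max\{D(x,y),D(y,z)\},\qquad D(x,y)\ne D(y,z). \tag{2}$$

For a sequence $z$, let $\Delta z=(D(z_1,z_2),D(z_2,z_3),\dots)$, and let $z^{(i)}$ be $z$ without its $i$-th entry. A function $\mathbb N^s\to\{0,1\}$ is *alternating* if it is nondecreasing in its odd arguments and nonincreasing in its even arguments, or the reverse. If $f$ is alternating, so is $f\circ\Delta$. Let $\lambda(R)\ge1$ be the number of binary digits of $R$.

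**Lemma 12** *Let $d\ge3$, and let $\mu$ be a measure of total mass $\alpha$ on strictly increasing sequences of length $d$ in $\{0,\dots,R\}$. Suppose that, for every alternating $f$, the $d$ integrals $\int f(\Delta z^{(i)})\,d\mu$ differ by at most $\varepsilon$. Then $\alpha\le C_d\,\varepsilon\,\lambda^{(d-2)}(R)$, where $C_d$ depends only on $d$.*

**Proof** Let $d=3$. Summing the hypothesis over threshold functions shows that the integrals of $D(z_1,z_2)$, $D(z_2,z_3)$ and $D(z_1,z_3)$ differ by at most $\varepsilon\lambda(R)$. By (2), $2D(z_1,z_3)-D(z_1,z_2)-D(z_2,z_3)\ge1$. So $\alpha\le2\varepsilon\lambda(R)$.

Let $d\ge4$ and $w=\Delta z$. For $t\le d-3$, let $f(v)$ be the indicator $[v_t<v_{t+1}]$. For $i=t,\dots,t+3$, the values $f(\Delta z^{(i)})$ are, in order,

$$[w_{t+1}<w_{t+2}]\ \ge\ [\max(w_t,w_{t+1})<w_{t+2}]\ \le\ [w_t<\max(w_{t+1},w_{t+2})]\ \ge\ [w_t<w_{t+1}].$$

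Each inequality is strict on a set of mass at most $\varepsilon$. Adjacent entries of $w$ differ, so $w$ is strictly monotone outside a set of mass $3d\varepsilon$. One of the two directions thus has mass at least $(\alpha-3d\varepsilon)/2$.

Suppose it is the increasing one, and let $\mu'$ be the image under $\Delta$ of this part of $\mu$. On this part, (2) gives $\Delta z^{(i+1)}=w^{(i)}$ for $1\le i<d$. Given an alternating $f'$, apply the hypothesis to $f'\circ\Delta$. Sequences with $w$ decreasing contribute $f'(0,\dots,0)$ for every $i$, so their contributions cancel. Hence $\mu'$ satisfies the hypothesis with parameters $d-1$, $\lambda(R)$ and $(3d+1)\varepsilon$, and induction applies.

In the decreasing case, $\Delta z^{(i)}=w^{(i)}$ for $1\le i<d$. The same argument applies to the reversal of $w$, since reversing the arguments of a function preserves alternation. ■

**Proof of Theorem 11** Put $d=j+2$. Constants below may depend on $d$.

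*The target.* Arrange $d$ clusters of states in a row, each with a *centre*. For each $i\in[d]$ and each of the two alternating sign patterns $s\in\{+,-\}^{d-1}$, create a *team* $I_{i,s}$ of $d-1$ new states, one in each cluster other than the $i$-th. The $t$-th member lies after its centre if $s_t=+$, and before it otherwise. Put a spacer state between any two consecutive states and at both ends. Number all states $1,\dots,m$ from left to right. Each centre and each spacer forms a team on its own.

Let $\tau$ be the permutation of the states that permutes the $2d$ teams $I_{i,s}$ cyclically and is increasing on each of them, exchanges $1$ and $m$, and fixes all other states. Give each team its own symbol, and let $a_p$ be the symbol of the team of $p$. With further symbols $\#_p$, the transitions are

$$p\xrightarrow{a_p}\tau(p),\qquad p+1\xrightarrow{a_p}\tau(p)\quad(p<m),\qquad p\xrightarrow{\#_p}\tau(1)\quad(p>1).$$

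Call the first kind *main*, and let $1$ be the initial state. The spacers ensure determinism, and the symbols $\#_p$ ensure minimality. State $p+1$ reaches $\tau(p)$ and hence $p$, and state $1$ reaches $m$. So the target is strongly connected.

Take a single cell with the natural order and all loops, and mark the main transitions. Condition (P1) holds because $\tau$ is increasing on teams, and (P2) holds because of the symbols $\#_p$. So $\sigma=m$, and Theorem 6 gives the first claim.

*The deficit.* Suppose that $\mathcal B$ has at most $n$ states and a shortest witness of length at least $(m-\varepsilon)n$. We may assume that $\varepsilon\ge1/n$ and that $\varepsilon$ is below a small constant. Each state of $\mathcal A$ occurs between $n-\varepsilon n$ and $n$ times on the path of this witness.

Every transition has the form $p\to\tau(p')$ with $p'\le p$, and equality holds only for main transitions. Since $\tau$ is a permutation, the sum of $p-p'$ along the path is $O(\varepsilon n)$. So only $O(\varepsilon n)$ edges of the path are not main.

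Call a state $b$ of $\mathcal B$ *full* if every vertex $(p,b)$ is on the path and is left by a main edge. There are $n-O(\varepsilon n)$ full states. For full $b$, let $x_b(p)$ be the position of $(p,b)$ on the path. The vertex $(p+1,b)$ has an edge to the successor of $(p,b)$. Since the path is shortest, $x_b(1)<\dots<x_b(m)$.

Let a team $I$ have symbol $a$. The map $b\mapsto b\cdot a$ is injective on full states, since the path is simple. Whenever $b$ and $b\cdot a$ are both full,

$$x_{b\cdot a}(\tau(p))=x_b(p)+1\qquad(p\in I).$$

Choose a full $b$ and a number $u\in[n]$ uniformly and independently, and put $Y_p=x_b(p)+u$. Shifting $u$ by one changes its distribution by $1/n$. So the subsequences $Y_I$ and $Y_{\tau(I)}$ are within $O(\varepsilon)$ in total variation. The same then holds for any two of the teams $I_{i,s}$.

Let $Z$ be the subsequence of $Y$ at the centres. If $f$ is alternating with sign pattern $s$, then

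$$f(Y_{I_{i,-s}})\le f(Z^{(i)})\le f(Y_{I_{i,s}}).$$

Thus the expectations of the $f(Z^{(i)})$ differ by $O(\varepsilon)$. This applies in particular to alternating functions composed with $\Delta$. Lemma 12 gives $1\le O(\varepsilon)\,\lambda^{(j)}((m+1)n)$, so $\varepsilon=\Omega(1/\log^{(j)}n)$. ■

## 6. Undecidability

For a strongly connected target, Theorem 6 lets us decide whether $\ell_{\mathcal A}(n)/n$ tends to a given rational number. For general targets this is impossible.

**Theorem 13** *It is undecidable, given a DFA $\mathcal A$ and an integer $s$, whether $\ell_{\mathcal A}(n)=sn+o(n)$. Here the alphabet is part of the input.*

**Proof** A tiling system is a finite nonempty set $\Theta$ of tiles with relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$. A tiling is a map $\theta:\mathbb Z^2\to\Theta$ such that $(\theta(x,y),\theta(x+1,y))\in\mathit{Hor}$ and $(\theta(x,y),\theta(x,y+1))\in\mathit{Ver}$ for all $x,y$. Whether a tiling exists is undecidable (Berger, 1966). By compactness, one exists if every finite square can be tiled.

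Put $J=3|\Theta|$. We construct a target for which $\ell_{\mathcal A}(n)/n\to J+3$ if and only if a tiling exists.

*The target.* For each tile $t$ there are *tile states* $t_0,t_1,t_2$, whose subscript is their *phase*. There are also *sweep states* $z_1,\dots,z_J$ and a state $z_{J+1}$ with no outgoing transition. The initial state is any tile state of phase $2$. For tiles $t,u$ and $j\in[J]$, the transitions are

$$t_0\xrightarrow{a}t_1,\qquad t_1\xrightarrow{h_u}u_2\ \text{ if }(t,u)\in\mathit{Hor},\qquad t_2\xrightarrow{v_u}u_0\ \text{ if }(t,u)\in\mathit{Ver},$$

$$t_2\xrightarrow{e_u}u_2,\qquad t_0\xrightarrow{\#_0}z_1,\qquad z_j\xrightarrow{\#_j}z_{j+1}.$$

Call the transitions in the first row *advancing*. In addition, there are symbols $c^j_{t,u}$. Such a symbol takes $z_j$ to $z_j$, $t_1$ to $u_1$, and $t_2$ to $u_2$. It takes every tile state whose tile is not $t$ to $z_j$, and it is not readable elsewhere.

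*A tiling gives long witnesses.* Let $\theta$ be a tiling and $N\ge2$. For $i=rN+y$ with $0\le y<N$, put $t(i)=\theta(r+y,y)$. Then $(t(i),t(i+N))\in\mathit{Hor}$. If $N$ does not divide $i+1$, then also $(t(i+N),t(i+1))\in\mathit{Ver}$.

Build $\mathcal B$ on the states $0,\dots,N^2+N-1$. For $0\le i<N^2$ and $j\in[J]$, add

$$i\xrightarrow{a}i,\qquad i\xrightarrow{h_{t(i+N)}}i+N,\qquad i+N\xrightarrow{v_{t(i+1)}}i+1,\qquad i+1\xrightarrow{c^j_{t(i+1),t(i)}}i.$$

When $N$ divides $i+1$, replace the third transition by a chain through a new state that spells $e_uv_{t(i+1)}$. Here $u$ is a tile with $(u,t(i+1))\in\mathit{Ver}$, which exists because $\theta$ tiles the plane. A chain of the same form leads from a new initial state to $0$. Add $N^2\xrightarrow{\#_0}N^2$, and $0\xrightarrow{\#_j}N^2$ for $1\le j<J$. Close the DFA at $(0,\#_J)$. It has $N^2+O(N)$ states.

By induction along a run, a tile state reached together with $i$ has tile $t(i)$. So a witness can leave the tile states only by reading $\#_0$ at $N^2$. Give the vertices at $i$ of phases $0,1,2$ the potentials $3i$, $3i+1$ and $3(i-N)+2$. Each advancing edge or replacement chain raises the potential by one, and each $c$-edge between tile states lowers it. Reaching phase $0$ at $N^2$ is therefore possible and takes at least $3N^2$ steps. Each sweep state then needs $N^2$ steps. Hence $\liminf\ell_{\mathcal A}(n)/n\ge J+3$.

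*The slope never exceeds $J+3$.* Let $\mathcal B$ have at most $n$ states, and take a shortest path to an exit. The position of a vertex on this path is its distance from the initial vertex. All tile vertices on the path precede all sweep vertices. We have the following fact.

$(*)$ If the path leaves $(z_j,b)$ by $c^j_{t,u}$, then every tile vertex at $b$ whose distance is less than that of $(z_j,b)$ has tile $t$.

Otherwise the same symbol would give a shortcut to the next vertex of the path.

Ignore the at most $J$ sweep vertices that the path does not leave by a $c$-edge. If a state $b$ carries one of the remaining sweep vertices, then by $(*)$ it carries at most three tile vertices of the path. If it carries none, it carries at most $3|\Theta|=J$ vertices in all. So the path has at most $(J+3)n+J$ vertices. In particular, $\ell_{\mathcal A}(n)/n\to J+3$ when a tiling exists.

*Long witnesses give a tiling.* Suppose that the path has at least $(J+3-\varepsilon)n$ vertices, where $\varepsilon\ge1/n$. Constants below depend only on $\Theta$. Call $b$ *full* if it carries $J+3$ vertices of the path that were not ignored. There are $n-O(\varepsilon n)$ full states. Each carries all three phases of a single tile $t(b)$. Let $x_p(b)$ be the position of its vertex of phase $p$.

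The tile part of the path has $n\pm O(\varepsilon n)$ vertices of each phase. Its edges either advance the phase or preserve it, and none preserves phase $0$. The numbers of advancing edges out of the three phases differ by at most one. So only $O(\varepsilon n)$ of its edges are not advancing.

Call a full state $b$ *clean* if, for $p=1,2$, the three edges that follow position $x_p(b)$ are advancing and pass only through full states. All but $O(\varepsilon n)$ states are clean.

Let $b_1,\dots,b_L$ be the states that the path visits together with $z_1$, from the first full one to the last. They are distinct and include every full state. Let $c^1_{t^i,u^i}$ be the symbol read at $b_i$, and let $d_p(i)$ be the distance of the vertex at $b_i$ with tile $t^i$ and phase $p\in\{1,2\}$. By $(*)$, $d_p(i)=x_p(b_i)$ whenever $b_i$ is full.

In particular, $d_p(1)$ is less than the distance of $(z_1,b_1)$. Suppose that $i<L$ and $d_p(i)$ is less than the distance of $(z_1,b_i)$. The symbol read at $b_i$ reaches tile $u^i$ in phase $p$ at $b_{i+1}$ within distance $d_p(i)+1$. So $(*)$ gives $t^{i+1}=u^i$, and the assumption carries over to $i+1$. By induction,

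$$d_p(i+1)\le d_p(i)+1\qquad(1\le i<L). \tag{3}$$

If $b_i$ and $b_{i+1}$ are both clean, their positions $x_p$ differ by at least $3$. By (3), the increment $d_p(i+1)-d_p(i)$ is then at most $-3$. There are $n-O(\varepsilon n)$ such increments, and each of the $O(\varepsilon n)$ others is at most $1$. The sum of all increments is $x_p(b_L)-x_p(b_1)\ge-3n-O(\varepsilon n)$. Consequently, for all but $O(\varepsilon n)$ indices $i$,

$$x_1(b_i)=x_1(b_{i+1})+3\qquad\text{and}\qquad x_2(b_i)=x_2(b_{i+1})+3. \tag{4}$$

For clean $b$, let $h(b)$ be the state of $\mathcal B$ at position $x_1(b)+1$, and $v(b)$ the state at position $x_2(b)+2$. Both partial maps are injective, and

$$(t(b),t(h(b)))\in\mathit{Hor},\qquad (t(b),t(v(b)))\in\mathit{Ver}.$$

Where they are defined, $v(h(b))$ is the state at position $x_1(b)+3$, and $h(v(b))$ is the state at position $x_2(b)+3$. By (4), both are defined and equal for all but $O(\varepsilon n)$ *exceptional* states $b$.

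Fix a side length $\rho$. By injectivity, each composition of at most $2\rho$ maps $h,v$ sends only $O(\varepsilon n)$ states to exceptional ones. If $\varepsilon$ is small enough in terms of $\rho$, some state $b$ meets no exceptional state under any of these compositions. Then $(x,y)\mapsto t(h^xv^y(b))$ tiles a $\rho\times\rho$ square. If $\ell_{\mathcal A}(n)/n\to J+3$, we can take $\varepsilon$ arbitrarily small, so a tiling exists. ■

## 7. Conclusions

For a strongly connected prefix-closed target, each surplus state asymptotically adds $\sigma$ symbols to the necessary length of the positive examples and multiplies their necessary number by $2^g$. Both rates are computable, and no method of generating characteristic positive examples can improve on either. For the length, convergence can be slower than any fixed iterated logarithm, and equality of the slope with a given integer is undecidable for general targets.

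We have not proved analogues of the last two results for the number of examples, or over a fixed alphabet. The polytopes of Section 3 are large, and the complexity of computing $\sigma$ and approximating $g$ also remains open.
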